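# Proximal Points without Subdifferentiability at the Base Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_r$ be the regularization of a lower semicontinuous function on a Banach space by infimal convolution with an increasing $C^1$ function of the norm, under the usual growth conditions. Penot showed that, in suitable spaces, subdifferentiability of $f_r$ at $w$ yields a proximal point at $w$. Under a rotundity condition (R) on the norm, we show that it suffices that $f_r$ have maximal ascending slope at $w$. It also suffices that regularizations $f_{r_n}$, with $r_n\to r$, have this property on balls about $w$ of radii proportional to $|r_n-r|$. Under an additional smoothness condition (U), the property is needed only outside a set which is thin at $w$ and may contain $w$. Condition (R) characterizes the spaces in which the first criterion is valid, and (R) and (U) together characterize those in which all three are. Both conditions hold in $L^p$, $1<p<\infty$, and, after renorming, in every separable reflexive space.

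---

Given a lower semicontinuous (l.s.c.) function $f$ on a real Banach space $X$, a kernel $k=h(\|\cdot\|)$ and $r>0$, put

$$f_r(w):=\inf_{x\in X}\big(f(x)+r^{-1}k(w-x)\big),$$

and let $P_r^f(w)$ be the set of *proximal points*, those at which the infimum is attained. If $f$ is the indicator function of a closed set $C$, $h(t)=t$ and $r=1$, then $f_r$ is the distance function $d_C$ and proximal points are nearest points.

Penot [12, Theorems 3.1 and 3.5] proved that $P_r^f(w)$ is nonempty when $f_r$ has a Fréchet subgradient at $w$ and $X$ is reflexive with the Kadec–Klee property. If moreover the norm is Fréchet differentiable, a Hadamard subgradient of maximal norm is enough. His geometric assumptions can also be localized at the subgradient. These results extend theorems on distance functions in [3, 8]; see also [4] for quadratic kernels. Fitzpatrick [9] and Li and Ni [10] obtained nearest points from a directional derivative equal to $\pm1$, under assumptions of local uniform convexity. All these criteria prescribe the behavior of the function at $w$ itself. Subgradients at nearby points are used in [12, Proposition 3.8], but their norm convergence is assumed there.

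We first replace subdifferentiability by a weaker, metric condition, which we call steepness. We then show that it need not hold at $w$, nor for the given parameter $r$ (Theorem 3.1). In an infinite dimensional $L^p$ space with $1<p<\infty$, for instance, each of the following gives a proximal point at $w$:

- $f_s$ is Fréchet subdifferentiable on a fixed neighborhood of $w$ for values of $s$ arbitrarily close to $r$;
- $f_r$ is Fréchet subdifferentiable on a truncated open cone with vertex $w$;
- $f_r$ is Fréchet subdifferentiable near $w$ outside a set of finite Hausdorff dimension.

No convergence of subgradients and no uniqueness of proximal points is assumed. We ask more of the norm than [12, Theorem 3.5] does, and Theorem 3.2 shows that our conditions on the norm are exactly the ones our criteria require.

The closest earlier work of this nonpointwise kind concerns propagation of singularities. In Hilbert spaces, Westphal and Frerking [15] and Veselý [13] used monotone operators to describe isolated discontinuities of metric projections and to find arcs through the other ones. See [2] for related results on Chebyshev sets and [1] for semiconcave functions in finite dimensions. Our proof uses neither monotonicity nor semiconcavity. The passage from growth of $f_r$ to long chords of the unit sphere (Lemma 1.6) adapts the argument of [9, 10], and Lemma 2.2 is modeled on Zajíček's study [16] of directional derivatives of distance functions.

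## 1. PRELIMINARIES

We write $B(x,\gamma)$ for a closed ball, $S_X$ for the unit sphere and, for $z\ne0$,

$$S(z):=\{e^*\in S_{X^*}:\langle e^*,z\rangle=\|z\|\}.$$

The following assumptions, taken from [12], are in force throughout. The function $h:\mathbb R_+\to\mathbb R_+$ is of class $C^1$, with $h(0)=0$, $h'>0$ on $(0,\infty)$ and $h(t)\to\infty$ as $t\to\infty$. Moreover,

$$\text{for all } c\in(0,1),\ d\ge0 \text{ there is } m\ge0 \text{ such that } h(t)\ge c\,h(t+d)-m \text{ for } t\ge0. \tag{H}$$

These requirements are met by $h(t)=t^p/p$, $p\ge1$. The function $f:X\to\mathbb R\cup\{\infty\}$ is l.s.c., is finite somewhere, and

$$f+ak \text{ is bounded below for some } a>0. \tag{G}$$

All parameters are taken in $I:=(0,a^{-1})$. We set

$$g_r(y,x):=f(x)+r^{-1}k(y-x),\qquad M_r(y,\varepsilon):=\{x:g_r(y,x)\le f_r(y)+\varepsilon\}.$$

A sequence $(x_n)$ in the domain of $f$ is *minimizing at* $(r,w)$ if $g_r(w,x_n)\to f_r(w)$. By lower semicontinuity, its cluster points belong to $P_r^f(w)$.

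**Lemma 1.1.** *Let $J\subset I$ be a compact interval and let $W\subset X$ be bounded. Then $(r,y)\mapsto f_r(y)$ is finite and Lipschitzian on $J\times W$, and the sets $M_r(y,1)$, $(r,y)\in J\times W$, lie in one bounded set. Consequently, if $(r_n,y_n)\to(r,w)$ in $I\times X$ and $x_n\in M_{r_n}(y_n,\varepsilon_n)$ with $\varepsilon_n\to0$, then $(x_n)$ is minimizing at $(r,w)$.*

*Proof.* We argue as in [12, Lemma 1.3]. Let $\bar r=\max J$, $c\in(a\bar r,1)$ and $W\subset B(0,d)$. For $(r,y)\in J\times W$ and $\|x\|\ge d$, condition (H) gives

$$g_r(y,x)\ge\inf(f+ak)+(c/\bar r-a)\,h(\|x\|)-m/\bar r .$$

The right side tends to $\infty$ with $\|x\|$. Also $f$ is bounded below on bounded sets, and $g_r(y,x_0)$ is bounded on $J\times W$ when $f(x_0)<\infty$. Thus $f_r(y)$ is finite and the sets $M_r(y,1)$ are uniformly bounded. The other assertions follow because the functions $(r,y)\mapsto r^{-1}k(y-x)$, for $x$ in a bounded set, have a common Lipschitz constant on $J\times W$. ∎

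Let $R_r(w)$ be the set of limits of $\|w-x_n\|$ along minimizing sequences at $(r,w)$. It is the intersection over $\varepsilon\in(0,1]$ of the closures of the sets $\{\|w-x\|:x\in M_r(w,\varepsilon)\}$, so it is nonempty and compact. Its least element $\rho$ is the radius of essential minimization of [12]. If $\rho=0$, then $w\in P_r^f(w)$. Put

$$\lambda_r(w):=\min\{r^{-1}h'(s):s\in R_r(w)\},$$

and define the *ascending slope* of a function $G$ by

$$\operatorname{sl}G(w):=\limsup_{u\to0,\ u\ne0}\frac{G(w+u)-G(w)}{\|u\|}.$$

For $s\in R_r(w)$ we have $f_r(w+u)-f_r(w)\le r^{-1}\big(h(s+\|u\|)-h(s)\big)$. Hence $\operatorname{sl}f_r(w)\le\lambda_r(w)$.

**Definition 1.2.** The function $f_r$ is *steep* at $w$ if $\operatorname{sl}f_r(w)=\lambda_r(w)$ or $w\in P_r^f(w)$. The set of points at which $f_r$ is not steep is denoted by $\Sigma_r$.

For $d_C$ and $w\notin C$ this means $\operatorname{sl}d_C(w)=1$, the condition which occurs in Vlasov's notion of a $\delta$-sun [14].

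Recall that $w^*$ is a *Hadamard subgradient* of a locally Lipschitzian function $G$ at $w$ if $\langle w^*,u\rangle\le\liminf_{t\to0_+}t^{-1}(G(w+tu)-G(w))$ for all $u$. It is a *Fréchet subgradient* if $G(w+u)\ge G(w)+\langle w^*,u\rangle-o(\|u\|)$.

**Lemma 1.3.** *If $f_r$ has at $w$ a Fréchet subgradient, or a Hadamard subgradient of norm $r^{-1}h'(\rho)$, then $f_r$ is steep at $w$.*

*Proof.* We may suppose $\rho>0$. Every Fréchet subgradient then has norm $r^{-1}h'(\rho)$ by [12, Lemma 1.6]. In both cases the subgradient $w^*$ therefore satisfies $\operatorname{sl}f_r(w)\ge\|w^*\|=r^{-1}h'(\rho)\ge\lambda_r(w)$. ∎

The next lemma is a familiar consequence of Ekeland's principle [6].

**Lemma 1.4.** *Let $G$ be Lipschitzian on $B(0,\gamma)$, with $\operatorname{sl}G>\mu>0$ at every interior point. Then $G(u)\ge G(0)+\mu\gamma$ for some $u$ with $\|u\|=\gamma$.*

*Proof.* Ekeland's principle gives $u\in B(0,\gamma)$ such that $G(u)\ge G(0)+\mu\|u\|$ and $G\le G(u)+\mu\|\cdot-u\|$ on the ball. The second inequality prevents $u$ from being an interior point. ∎

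**Definition 1.5.** We consider two properties of the norm of $X$.

**(R)** Every sequence $(u_n)$ in $S_X$ with $\ \sup_{z\in S_X}\liminf_n\|z+u_n\|=2\ $ has a convergent subsequence.

**(U)** If $(u_n)$ in $S_X$ has no convergent subsequence, $v\in X$ and $\theta_n\to0_+$, then
$$\|u_n+\theta_nv\|+\|u_n-\theta_nv\|-2=o(\theta_n).$$

Property (U) holds when the norm is uniformly Gâteaux differentiable. Property (R) is a variant of the full 2-convexity of Fan and Glicksberg [7]. It holds in uniformly convex spaces, where the sequences in question are Cauchy.

Under (R), a sequence in $S_X$ with $\langle e^*,u_n\rangle\to1$ for some $e^*\in S_{X^*}$ has a convergent subsequence, as one sees by taking $z=u_j$. Thus $X$ is M-reflexive in the sense of [12], and it is reflexive by James's theorem.

We shall use (R) through the following lemma, which is valid in every Banach space.

**Lemma 1.6.** *Let $\|z_n\|\to s>0$, $d_j\to0$ and $c_j\to0$, with $c_j\ne0$. Suppose that*

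$$\liminf_j\,\liminf_n\frac{k(z_n+d_j+c_j)-k(z_n+d_j)}{\|c_j\|}\ge h'(s).\tag{1}$$

*Then $u_n:=z_n/\|z_n\|$ and $v_j:=c_j/\|c_j\|$ satisfy $\lim_j\liminf_n\|v_j+u_n\|=2$. In particular, under* (R), *the sequence $(z_n)$ has a convergent subsequence.*

*Proof.* The numerator in (1) equals $h'(\xi)\big(\|z_n+d_j+c_j\|-\|z_n+d_j\|\big)$, where $\xi$ is close to $s$ when $j$ and $n$ are large. Fix $\varepsilon\in(0,1)$. Since $h'(s)>0$, for each large $j$ and all sufficiently large $n$ we get

$$\|z_n+d_j+c_j\|-\|z_n+d_j\|\ge(1-\varepsilon)\|c_j\|.$$

Once $\|c_j\|\le s$, convexity of the norm yields $\|z_n+d_j+sv_j\|\ge\|z_n+d_j\|+(1-\varepsilon)s$. Therefore $\liminf_n\|u_n+v_j\|\ge2-\varepsilon-2\|d_j\|/s$. ∎

## 2. CONSEQUENCES OF INEXACT PROXIMATION

In this section $(r,w)$ is fixed and we assume $P_r^f(w)=\varnothing$. "Minimizing" means minimizing at $(r,w)$; such sequences have no convergent subsequence. We also fix a finite dimensional subspace $V$ of $X$, and we assume that (U) holds unless $V=\{0\}$.

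For $x\ne w$ choose

$$q(x)\in r^{-1}h'(\|w-x\|)\,S(w-x),$$

and put $q(w)=0$.

**Lemma 2.1.** *Let $(x_n)$ be minimizing, $r_n\to r$, $y_n\to w$, and $b_n\to0$ in $V$. Then*

$$g_{r_n}(y_n+b_n,x_n)-g_{r_n}(y_n,x_n)=\langle q(x_n),b_n\rangle+o(\|b_n\|).$$

*Proof.* We may suppose $V\neq\{0\}$. The sequence $z_n:=w-x_n$ is bounded and has no convergent subsequence. So it is eventually bounded away from $0$, and $(z_n/\|z_n\|)$ has no convergent subsequence. The mean value theorems for $h$ and for the norm give

$$k(y_n+b_n-x_n)-k(y_n-x_n)=h'(\xi_n)\langle d_n^*,b_n\rangle,$$

where $\xi_n-\|z_n\|\to0$, $d_n^*\in S(z_n')$ and $z_n'-z_n\to0$.

Write $q(x_n)=r^{-1}h'(\|z_n\|)e_n^*$ with $e_n^*\in S(z_n)$, and take $\theta_n\to0_+$ such that $\|z_n'-z_n\|=o(\theta_n)$. For $b\in V$, the subgradient inequalities at $z_n$ and $z_n'$, followed by (U), give

$$\theta_n\langle e_n^*-d_n^*,b\rangle\le\|z_n+\theta_nb\|+\|z_n-\theta_nb\|-2\|z_n\|+2\|z_n'-z_n\|=o(\theta_n).$$

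The same holds for $-b$. Hence $e_n^*-d_n^*\to0$ pointwise on $V$, and so uniformly on its unit ball. It remains to use $r_n\to r$ and the uniform continuity of $h'$ on bounded sets. ∎

Now let $t_n\to0$ in $(0,1]$, and let $r_n\in I$ satisfy

$$r_n^{-1}=r^{-1}+\tau t_n+o(t_n)\tag{2}$$

for some real $\tau$. For $v\in V$ define

$$\ell_v(x):=\langle q(x),v\rangle+\tau k(w-x),\qquad \sigma(v):=\lim_{\varepsilon\to0_+}\ \inf\{\ell_v(x):x\in M_r(w,\varepsilon)\}.$$

The function $\sigma$ is finite and concave, and $\liminf_n\ell_v(x_n)\ge\sigma(v)$ for every minimizing sequence. The infimum above increases as $\varepsilon$ decreases. Hence, for fixed $v$, the sets

$$N_n:=\{x\in M_r(w,t_n^2):\ell_v(x)\le\sigma(v)+t_n\}$$

are nonempty.

**Lemma 2.2.** *Let $v\in V$ and let $E$ be a subspace of $V$. Suppose that the function $b\mapsto\sigma(v+b)$ on $E$ has a derivative $p\in E^*$ at $0$. Then the following hold for every sequence $y_n=w+t_nv+o(t_n)$.*

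(i) $\ 0\le\sup_{x\in N_n}g_{r_n}(y_n,x)-f_{r_n}(y_n)=o(t_n)$.

(ii) *If $x_n\in M_{r_n}(y_n,t_n^2)$, then $(x_n)$ is minimizing, $\ell_v(x_n)\to\sigma(v)$ and $q(x_n)|_E\to p$.*

(iii) *If $b_n\to0$ in $E$, then $f_{r_n}(y_n+b_n)-f_{r_n}(y_n)\le p(b_n)+o(\|b_n\|)$.*

*Proof.* By (2), Lemma 2.1 and the Lipschitz property of $k$ on bounded sets, every minimizing sequence satisfies

$$g_{r_n}(y_n,x_n)=g_r(w,x_n)+t_n\ell_v(x_n)+o(t_n).\tag{3}$$

This applies to every choice of $x_n\in N_n$, so

$$f_{r_n}(y_n)\le\sup_{x\in N_n}g_{r_n}(y_n,x)\le f_r(w)+t_n\sigma(v)+o(t_n).\tag{4}$$

If instead $x_n\in M_{r_n}(y_n,t_n^2)$, then $(x_n)$ is minimizing by Lemma 1.1, and (3) gives

$$f_{r_n}(y_n)\ge f_r(w)+t_n\ell_v(x_n)+o(t_n).$$

Since $\liminf_n\ell_v(x_n)\ge\sigma(v)$, comparison with (4) proves (i) and shows that $\ell_v(x_n)\to\sigma(v)$. For $b\in E$ it follows that

$$\liminf_n\langle q(x_n),b\rangle=\liminf_n\big(\ell_{v+b}(x_n)-\ell_v(x_n)\big)\ge\sigma(v+b)-\sigma(v).$$

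Replace $b$ by $\pm\theta b$, divide by $\theta$ and let $\theta\to0_+$. We obtain $\langle q(x_n),b\rangle\to p(b)$, which completes (ii).

For (iii) we may suppose $0<\|b_n\|\le1$. Take $x_n\in M_{r_n}(y_n,t_n^2\|b_n\|)$. Then

$$f_{r_n}(y_n+b_n)-f_{r_n}(y_n)\le g_{r_n}(y_n+b_n,x_n)-g_{r_n}(y_n,x_n)+t_n^2\|b_n\|,$$

and we conclude by Lemma 2.1 and (ii). ∎

## 3. EXISTENCE OF PROXIMAL POINTS

We consider three conditions on a pair $(r,w)\in I\times X$.

**(A)** The function $f_r$ is steep at $w$.

**(B)** There are $\delta>0$ and $r_n\to r$ in $I\setminus\{r\}$ such that $f_{r_n}$ is steep at every point of $B(w,\delta|r_n-r|)$.

**(C)** There are $v\in X$, $\delta>0$, a closed subspace $Y$ of finite codimension, and sequences $t_n\to0_+$ and $r_n\in I$ with $r_n-r=O(t_n)$, such that each of the sets
$$\big(\Sigma_{r_n}\cap B(w+t_nv,\delta t_n)\big)+Y$$
has empty interior.

In (C) one may take $r_n=r$. For $Y=X$ the requirement is that each ball miss $\Sigma_{r_n}$. For a proper subspace $Y$, the set $\Sigma_{r_n}$ may well be dense in the ball.

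**Theorem 3.1.** *Suppose $X$ has property* (R). *Then each of* (A) *and* (B) *implies that $P_r^f(w)$ is nonempty. If $X$ also has property* (U), *then so does* (C).

*Proof.* Suppose $P_r^f(w)=\varnothing$. In each case we find a minimizing sequence with a convergent subsequence, which is a contradiction.

Assume (A). Take a minimizing sequence with $\|w-x_n\|\to s$ and $r^{-1}h'(s)=\lambda_r(w)$; necessarily $s>0$. For every $c\in X$,

$$\liminf_n r^{-1}\big(k(w+c-x_n)-k(w-x_n)\big)\ge f_r(w+c)-f_r(w).\tag{5}$$

Let $c$ run through a sequence $c_j\to0$ which realizes $\operatorname{sl}f_r(w)$. Then Lemma 1.6 applies with $z_n=w-x_n$ and $d_j=0$.

Condition (B) is the case $v=0$, $Y=X$, $t_n=|r_n-r|$ of (C), so we treat the two together. Let $E$ be a complement of $Y$, let $Q$ be the projection onto $E$ along $Y$, and put $T:=\mathrm{Id}-Q$ and $V:=\mathbb Rv+E$. Under (B) we have $V=\{0\}$, so Section 2 is available without (U).

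*Step 1. Choice of sets of steep points.* Passing to a subsequence, we may assume $t_n\le1$ and (2). The concave function $\sigma$, restricted to $v+E$, is differentiable on a dense set. We move $v$ within $v+E$ by at most $\delta/2$ and halve $\delta$. This preserves (C) and $V$, and allows us to assume that the derivative $p$ of Lemma 2.2 exists.

By (C) there are points $y_n$ with $\|y_n-w-t_nv\|\le t_n^2$ and

$$(y_n+Y)\cap B(w+t_nv,\delta t_n)\cap\Sigma_{r_n}=\varnothing .$$

Set

$$e_n:=t_n^2+\sup_{x\in N_n}g_{r_n}(y_n,x)-f_{r_n}(y_n),\qquad \gamma_n:=(e_nt_n)^{1/2}.$$

By Lemma 2.2(i),

$$e_n=o(\gamma_n),\qquad\gamma_n=o(t_n).\tag{6}$$

For large $n$, therefore, $f_{r_n}$ is steep at every point of $D_n:=y_n+T(B(0,\gamma_n))$. Also, for large $n$, no $y\in D_n$ belongs to $P_{r_n}^f(y)$; otherwise Lemma 1.1 would give a minimizing sequence converging to $w$. Discarding finitely many indices, we have

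$$\operatorname{sl}f_{r_n}(y)\ge\Lambda_n:=\inf_{y'\in D_n}\lambda_{r_n}(y')\qquad(y\in D_n).\tag{7}$$

*Step 2. Choice of the minimizing sequence.* By the definition of $\Lambda_n$, there are $y_n'\in D_n$ and $x_n\in M_{r_n}(y_n',t_n^2)$ with

$$r_n^{-1}h'(\|y_n'-x_n\|)<\Lambda_n+t_n .$$

Lemma 2.2(ii), applied to $(y_n')$, shows that $(x_n)$ is minimizing, that $\ell_v(x_n)\to\sigma(v)$ and that $q(x_n)|_E\to p$. In particular,

$$\text{for each } j,\quad x_n\in N_j\ \text{ for all large } n.\tag{8}$$

Passing to a subsequence in all the data, we may assume $\|w-x_n\|\to s$. Then $s>0$ and

$$\liminf_n\Lambda_n\ge\lambda:=r^{-1}h'(s)>0.\tag{9}$$

*Step 3. Ascent.* Steepness is known only along a translate of $Y$, whereas directions of steep ascent need not lie in $Y$. We therefore replace motion along $E$ by its linearization and set

$$G_n(u):=f_{r_n}(y_n+Tu)+p(Qu).$$

Let $\eta_n\ge0$ be the least constant such that

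$$f_{r_n}(y+b)-f_{r_n}(y)\le p(b)+\eta_n\|b\|\qquad\big(y\in D_n+B(0,\gamma_n),\ b\in E\cap B(0,\gamma_n)\big).$$

It is finite by Lemma 1.1. Lemma 2.2(iii) applies to every sequence of such pairs $(y,b)$, by (6), so $\eta_n\to0$.

If $\|u\|<\gamma_n$, $y:=y_n+Tu$ and $z$ is small, then

$$\begin{aligned}G_n(u+z)-G_n(u)&=f_{r_n}(y+Tz)+p(Qz)-f_{r_n}(y)\\&\ge f_{r_n}(y+z)-f_{r_n}(y)-\eta_n\|Qz\|.\end{aligned}$$

By (7), $\operatorname{sl}G_n(u)\ge\Lambda_n-\eta_n\|Q\|$. In view of (9), Lemma 1.4 provides, for large $n$, vectors $c_n$ such that

$$\|c_n\|=\gamma_n,\qquad G_n(c_n)-G_n(0)\ge\lambda\gamma_n-o(\gamma_n).\tag{10}$$

*Step 4. Compactness.* Put

$$\Delta_{jn}:=\gamma_j^{-1}\big(k(y_j+c_j-x_n)-k(y_j-x_n)\big).$$

By (8) we can choose $n(j)\ge j$ such that $\bar x_j:=x_{n(j)}$ lies in $N_j$ and $\Delta_{j,n(j)}\le\liminf_n\Delta_{jn}+t_j$. The sequence $(\bar x_j)$ is minimizing and $q(\bar x_j)|_E\to p$. So Lemma 2.1 gives

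$$g_{r_j}(y_j+c_j,\bar x_j)=g_{r_j}(y_j+Tc_j,\bar x_j)+p(Qc_j)+o(\gamma_j)\ge G_j(c_j)+o(\gamma_j).$$

Since $\bar x_j\in N_j$, we also have $g_{r_j}(y_j,\bar x_j)\le G_j(0)+e_j$. Subtracting, and using (6) and (10), we get $\liminf_j\Delta_{j,n(j)}\ge r\lambda=h'(s)$.

Thus (1) holds with $z_n=w-x_n$ and $d_j=y_j-w$. By Lemma 1.6, $(x_n)$ has a convergent subsequence. ∎

The argument for (A) also contains the existence assertion of [12, Theorem 3.1] under our standing assumptions, in any Banach space. There one is given a Hadamard subgradient $w^*$ of norm $r^{-1}h'(\rho)$, attaining its norm at a point $z\in S_X$ where the norm is Fréchet differentiable. If $\rho>0$, use (5) with $s=\rho$ and $c_j=z/j$. Lemma 1.6 gives $\|z+u_n\|\to2$. By Šmulyan's theorem, functionals norming $z+u_n$ converge to $w^*/\|w^*\|$, so $(u_n)$ maximizes $w^*$ on the unit ball. Such sequences have convergent subsequences by the remaining hypothesis of that theorem.

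We next show that neither assumption on the norm in Theorem 3.1 can be weakened, even for distance functions.

**Theorem 3.2.** (i) *If $X$ fails* (R), *there is a nonempty closed set $C$ such that $d_C$ is steep at $0$ and $0$ has no nearest point in $C$.*

(ii) *If $X$ fails* (U), *there are a nonempty closed set $C$, $v\in X$, $\delta>0$ and $t_n\to0_+$ such that $d_C$ is Fréchet subdifferentiable at every point of the balls $B(t_nv,\delta t_n)$ and $0$ has no nearest point in $C$.*

*Consequently,* (A) *ensures $P_r^f(w)\ne\varnothing$ for all $f,h,r,w$ if and only if $X$ has* (R). *Each of* (A), (B), (C) *does so if and only if $X$ has both* (R) *and* (U).

*Proof.* (i) Let $(u_n)$ violate (R). After passing to a subsequence, there are $z_j\in S_X$ with $\|z_j+u_n\|\ge2-j^{-2}$ for $n\ge j$. Let $x_n:=-(1+2/n)u_n$ and $C:=\{x_n:n\ge1\}$. This set is closed, and $d_C(0)=1$ is not attained.

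For $n<j$ we have $\|z_j/j-x_n\|\ge1+1/j$. For $n\ge j$, a functional norming $z_j+u_n$ is at least $1-j^{-2}$ at both $z_j$ and $u_n$, whence $\|z_j/j-x_n\|\ge(1+1/j)(1-j^{-2})$. Thus $d_C(z_j/j)\ge1+1/j-2j^{-2}$, and $\operatorname{sl}d_C(0)=1$.

(ii) Let $(u_n)$, $v$, $(\theta_n)$ violate (U). The numbers $\alpha_n^\pm:=\pm(\|u_n\pm\theta_nv\|-1)/\theta_n$ are bounded, and $\limsup_n(\alpha_n^+-\alpha_n^-)>0$. Along a subsequence, $\alpha_n^+\ge\alpha+\varepsilon$ and $\alpha_n^-\le\alpha-\varepsilon$ for some $\alpha\in\mathbb R$ and $\varepsilon>0$. By convexity,

$$\|u_n+tv\|\ge1+\alpha t+\varepsilon|t|\qquad(|t|\ge\theta_n).$$

Put $t_n:=4\theta_n$ and $\beta_n:=1+\alpha t_n$. We may assume $t_{n+1}\le t_n/2$ and $1/2\le\beta_n\le2$. The points $x_n:=t_nv-\beta_nu_n$ have no convergent subsequence, so they form a closed set $C$. By homogeneity,

$$\|tv-x_n\|\ge1+\alpha t+\varepsilon|t-t_n|\qquad(|t-t_n|\ge t_n/2).\tag{11}$$

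Taking $t=0$ gives $\|x_n\|>1$, while $\|x_n\|\to1$. So $0$ has no nearest point in $C$.

For $n\ne m$ we have $|t_m-t_n|\ge\frac12\max(t_m,t_n)$, and (11) gives $\|t_mv-x_n\|\ge\beta_m+\varepsilon t_m/2$. On the other hand $\|t_mv-x_m\|=\beta_m$. Hence $d_C$ agrees with the convex function $\|\cdot-x_m\|$ on $B(t_mv,\varepsilon t_m/4)$, and we can take $\delta=\varepsilon/8$.

By Lemma 1.3 this example satisfies (C) with $Y=X$. The final assertions now follow from Theorem 3.1. ∎

**Example.** On $\mathbb R\times\ell_2$ consider the norm

$$\|(t,y)\|:=\Big(t^2+\sum_i y_i^2\Big)^{1/2}+\Big(t^2+\sum_i i^{-4}y_i^2\Big)^{1/2}.$$

It is of class $C^\infty$ off $0$. It is uniformly convex, being the sum of the Hilbert norm and a continuous seminorm. Let $z_n$ be the $n$th basis vector of $\ell_2$ and $v=(1,0)$. Then $\|z_n\pm v/n\|-\|z_n\|\ge n^{-1}-n^{-2}$, so (U) fails. Thus the assumptions on the norm in [12, Corollaries 3.2 and 3.3] do not suffice for criterion (C).

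By Lemma 1.3, "steep" may be replaced in the next two corollaries by either of the subdifferentiability conditions of [12]. The first corollary follows at once from criteria (A) and (B).

**Corollary 3.3.** *Suppose $X$ has* (R). *Let $W\subset X$ be open and let $r_n\to r$ in $I$. If each $f_{r_n}$ is steep at every point of $W$, then $P_r^f(w)\ne\varnothing$ for every $w\in W$.*

Subdifferentiability itself does not pass to the limit. In a Hilbert space with $h(t)=t^2/2$, let $f=-\frac12\|\cdot\|^2$ on the unit ball and $f=\infty$ elsewhere. Then $f_s$ is of class $C^1$ for $s<1$, but $f_1=\frac12\|\cdot\|^2-\|\cdot\|$ has no subgradient at $0$.

**Corollary 3.4.** *Suppose $X$ has* (R) *and* (U). *Let $W$ be a neighborhood of $w$, let $Z\subset X$, and let $f_r$ be steep at every point of $W\setminus Z$. Then $P_r^f(w)\ne\varnothing$ in each of the following cases:*

(i) *there are $v\in X$ and $\delta>0$ such that $Z\cap B(w+tv,\delta t)=\varnothing$ for arbitrarily small $t>0$;*

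(ii) *$\pi(Z)$ has empty interior for some continuous linear surjection $\pi:X\to\mathbb R^m$;*

(iii) *$X$ is infinite dimensional and $Z$ has finite Hausdorff dimension.*

*Proof.* Condition (C) holds with $r_n=r$: take $Y=X$ in (i), and $v=0$, $Y=\ker\pi$ in (ii). In (iii), if $m$ exceeds the dimension of $Z$, then $\pi(Z)$ is Lebesgue null for every such $\pi$, so (ii) applies. ∎

For convex exceptional sets the corollary is exact. We call $w\in K$ a *support point* of $K$ if some nonzero continuous linear form attains its supremum over $K$ at $w$. The counterexample below is of a standard kind, the complement of an open convex set.

**Proposition 3.5.** *Suppose $X$ has* (R) *and* (U). *Let $K$ be a closed convex set with empty interior and let $w\in K$. The implication*

$$\Sigma_r\subset K\ \Longrightarrow\ P_r^f(w)\ne\varnothing$$

*holds for all $f,h,r$ if and only if $w$ is a support point of $K$.*

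*Proof.* At a support point, Corollary 3.4(i) applies with $Z=K$.

Conversely, let $C:=\{x:d_K(x)\ge1\}$. By reflexivity each $y\notin K$ has a nearest point $\bar y\in K$. By convexity, $d_K(\bar y+t(y-\bar y))=t\|y-\bar y\|$ for all $t\ge0$. It follows that $d_C=1-d_K$ and $\operatorname{sl}d_C=1$ wherever $0<d_K<1$. So $d_C$ is steep off $K$. Since $K$ has empty interior, continuity gives $d_C(w)=1$.

If the implication holds, there is $x\in C$ with $\|x-w\|=1$. The open ball of center $x$ and radius $1$ misses $K$ and has $w$ in its closure. A linear form separating it from $K$ supports $K$ at $w$. ∎

For instance, $0$ is not a support point of the Hilbert cube $\{y\in\ell_2:|y_i|\le2^{-i}\text{ for all }i\}$. Hence finite dimension cannot be replaced by compactness in Corollary 3.4(iii).

Our last result shows that, among separable spaces, reflexivity is the only isomorphic obstruction to Theorem 3.1.

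**Proposition 3.6.** *A separable Banach space has an equivalent norm with* (R) *and* (U) *if and only if it is reflexive.*

*Proof.* We have seen that (R) implies reflexivity. Let $X$ be separable and reflexive. By a theorem of Odell and Schlumprecht [11, Corollary 3.1], $X$ has an equivalent norm $|\cdot|$ for which every bounded sequence with $\lim_j\lim_l|z_j+z_l|=2\lim_l|z_l|$ converges.

We first obtain (R), borrowing from [11] the device of summing over translates. Let $(x_i)$ be dense in $X$, with $x_1=0$, and put

$$\Phi(x):=\sum_i2^{-i}\,\frac{|x+x_i|^2+|x-x_i|^2}{1+|x_i|^2}.$$

This function is even, convex, coercive and Lipschitzian on bounded sets. Let $N$ be the equivalent norm whose unit ball is $\{\Phi\le\Phi(0)+1\}$.

Suppose $N(z_j)=N(u_n)=1$ and $\lim_j\liminf_nN(z_j+u_n)=2$. Passing to a subsequence of $(u_n)$, we may assume that $\varphi(x):=\lim_n|u_n+x|$ exists for all $x\in X$. The midpoints $(z_j+u_n)/2$ approach the unit sphere of $N$, so

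$$\lim_j\limsup_n\Big(\tfrac12\Phi(z_j)+\tfrac12\Phi(u_n)-\Phi\big(\tfrac12(z_j+u_n)\big)\Big)=0 .$$

All the terms of $\Phi$ are convex, so the same relation holds with $|\cdot+x_i|^2$ in place of $\Phi$. The expression in parentheses is then at least $\frac14(|z_j+x_i|-|u_n+x_i|)^2$. Hence $|z_j+x|\to\varphi(x)$ for $x=x_i$, and by density for all $x$. The case $i=1$ also gives $\varphi(z_j)\to2\varphi(0)$. Therefore

$$\lim_j\lim_l|z_j+z_l|=\lim_j\varphi(z_j)=2\lim_l|z_l|,$$

and $(z_j)$ converges to some $z$. Then $\varphi(-z)=0$, that is, $u_n\to z$. So $N$ has (R).

We now smooth $N$ by a classical construction. Take a compact operator $L:\ell_2\to X$ with dense range and define an equivalent norm by

$$\|x\|^2:=\min_{\xi\in\ell_2}\big(N(x-L\xi)^2+|\xi|_2^2\big).$$

The dual norm is given by $\|x^*\|^2=N^*(x^*)^2+|L^*x^*|_2^2$. If $x_n^*,y_n^*$ are unit functionals with $\|x_n^*+y_n^*\|\to2$, then $L^*(x_n^*-y_n^*)\to0$, so $x_n^*-y_n^*\to0$ weak\*. This property of the dual norm is equivalent to uniform Gâteaux differentiability of $\|\cdot\|$ [5, Theorem II.6.7]. Thus (U) holds.

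It remains to check that (R) is preserved. Let $\|z_j\|=\|u_n\|=1$ with $\lim_j\liminf_n\|z_j+u_n\|=2$, and take optimal decompositions $z_j=z_j'+L\xi_j$ and $u_n=u_n'+L\zeta_n$. Then

$$4-\|z_j+u_n\|^2\ge2N(z_j')^2+2N(u_n')^2-N(z_j'+u_n')^2\ge\big(N(z_j')-N(u_n')\big)^2 .$$

We may assume $N(u_n')\to\kappa$. If $\kappa=0$, then $u_n'\to0$. If $\kappa>0$, then $N(z_j')\to\kappa$ and $\lim_j\liminf_nN(z_j'+u_n')=2\kappa$, so property (R) for $N$ gives a convergent subsequence of $(u_n')$. In both cases $(u_n)$ has a convergent subsequence, because $(\zeta_n)$ is bounded and $L$ is compact. ∎
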